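# Formal Determination of Context Saturation in Contextual Recursive Cascade Correlation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The context window of a Contextual Recursive Cascade Correlation (CRCC) network lists the state variables on which a hidden unit depends. We determine when the information carried by these variables stops growing. On graphs with at most $n$ vertices, $n+3-\lceil2\sqrt n\rceil$ hidden units make every distinction at the supersource that any CRCC can make, and this number is exact when degrees are unrestricted. For all fixed degree bounds of at least two, the worst-case number is $n-\Theta(\sqrt{n\log n})$. Moreover, $(1-o(1))n$ units can be necessary even when every window covers the whole graph after $(1+o(1))\log_2n$ units.

## 1 Introduction

Recursive neural networks compute the state of a vertex from its descendants. CRCC relaxes this restriction by letting each new hidden unit read the frozen units at the parents as well. Micheli, Sona and Sperduti [11, Theorem 1] found a closed formula for the resulting context window (see also [12]). They deduced that the window involves every vertex once the number of units exceeds the largest distance from the supersource. Hammer, Micheli and Sperduti [5] then proved universal approximation, with multiplicative neurons, on graphs for which a certain unfolded representation is unique. These include graphs whose entering and leaving edges are enumerated compatibly.

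A window, however, tells us which variables are consulted, and not what can be learned from them. For message passing, the latter question has been studied in detail. Depth $n-1$ suffices to compare two vertices of one graph [13], while $(2-o(1))n$ can be needed for two graphs [9]. Colour refinement can take $n-1$ rounds [7]. If both port numbers of each edge are visible, the worst-case depth at diameter $\delta$ is $\Theta(\delta\log(n/\delta))$ [4, 6]. These results do not settle the question for CRCC, where one unit carries information across arbitrarily many edges in one direction, and a vertex sees only its own edge positions.

Our aim is to strengthen the window theorem by determining the content of the context and the number of units at which it is complete, with no compatibility assumption. Theorem 1 gives the exact worst-case number for every size and height. Theorem 2 treats fixed degree bounds, with upper and lower estimates that match in the order of the second term. Both theorems hold for arbitrary transition functions and for ordinary logistic units.

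## 2 Structured Domains

A DPAG $\mathcal D$ is a finite directed acyclic graph with labels $l(v)$, which are real vectors, and a supersource $s$ from which every vertex is reachable. Each vertex assigns distinct positions in $\{1,\dots,out\}$ to its children and distinct positions in $\{1,\dots,in\}$ to its parents. As in [11], positions may be empty, and the two positions of an edge are unrelated. The supersource of a second DPAG $\mathcal D'$ is denoted by $s'$.

We write $vc_j$ and $vp_j$ for the child and the parent of $v$ in position $j$, with value $nil$ if the position is empty. This defines $vw$ for every word $w$ in the letters $c_j,p_j$, with $nil\,w=nil$. We give $nil$ a label of its own. The number of parent letters in $w$ is $\|w\|$.

The *height* of a vertex is the length of a longest directed path leaving it. The height of $\mathcal D$ is that of $s$.

## 3 Recursive Models

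The $k$-th hidden unit of a CRCC computes

$$x_k(v)=\tau_k\Big(l(v),\ \big(x_i(vc_j)\big)_{i\le k,\ j\le out},\ \big(x_i(vp_j)\big)_{i<k,\ j\le in}\Big),\tag{1}$$

where $x_i(nil)$ is a fixed null state. The network is *logistic* if the null state is $0$ and each $\tau_k$ is an affine function followed by $z\mapsto1/(1+e^{-z})$.

In this notation, Theorem 1 of [11] says that, apart from the null state, the window of $x_k(v)$ is

$$\mathcal C(x_k(v))=\{x_i(vw):\ 1\le i\le k,\ \|w\|=k-i,\ w\text{ nonempty}\}.$$

It records the endpoints of certain walks, but not which walk leads to which label.

## 4 Exact Determination of Context Saturation

We begin with a version of the unfolded representation of [5].

**Definition 1 (Context Equivalence).** *For vertices $u,v$ of the same or of different DPAGs, $u\equiv_kv$ means that $l(uw)=l(vw)$ whenever $\|w\|<k$.*

The definition also applies to $nil$. Separating the first letter of $w$ gives, for $k\ge1$,

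$$u\equiv_kv\iff l(u)=l(v),\quad uc_j\equiv_kvc_j,\quad up_j\equiv_{k-1}vp_j\quad\text{for all }j.\tag{2}$$

For $k\ge1$, equivalent vertices have equal heights.

The first lemma shows that $\equiv_k$ is exactly what $k$ units know. Analogous statements for message passing appear in [3] and, using Schanuel's conjecture, in [8]. We use the theorem of Ax [1]: *if $y_1,\dots,y_g$ are $\mathbb Q$-linearly independent complex power series in several variables, without constant terms, then $\mathbb C(y,e^y)$ has transcendence degree over $\mathbb C$ at least $g$ plus the rank of their Jacobian.*

**Lemma 1.** *If $u\equiv_kv$, then $x_i(u)=x_i(v)$ for all $i\le k$ in every CRCC. Otherwise $x_k(u)\ne x_k(v)$ for almost all weights of a logistic CRCC.*

*Proof.* The first assertion follows from (1) and (2) by induction on $k$ and on the height.

For the second, $x_k(u)-x_k(v)$ is analytic in the weights, so it suffices to show that it is not identically zero. Retain only the weights $\omega_1,\dots,\omega_N$ occurring in the net inputs

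$$b_i+w_i\cdot l(v)+\sum_ja_{ij}x_i(vc_j)+\sum_ja'_{ij}x_{i-1}(vp_j),$$

where the last sum is absent for $i=1$. List the pairs $(i,Q)$, with $i\le k$ and $Q$ an $\equiv_i$-class in the union of the two graphs, by increasing $i$ and then by increasing height. Let $\zeta_\nu$ and $\xi_\nu$ be the net input and the state of the $\nu$-th pair. We prove that $1,\xi_1,\dots,\xi_r$ are linearly independent over $\mathbb F=\mathbb C(\omega)$.

*Base Case:* $r=0$ is immediate.

*Inductive Step:* Each of $\zeta_1,\dots,\zeta_r$ is an $\mathbb F$-combination of the independent functions $1,\xi_1,\dots,\xi_{r-1}$. Its coefficients determine $i$, the label, and the class of the neighbour in each position that is read. By (2), the $\zeta_\nu$ are therefore distinct.

Choose a $\mathbb Z$-basis $y_1,\dots,y_g$ of the group they generate, and write $\zeta_\nu=\alpha_\nu\cdot y$. Apply Ax's theorem at $\omega=0$ to the real series $y_j$ together with the series $\sqrt{-1}\,\omega_j$. The resulting field has transcendence degree at least $g+2N$. It is generated by the $g+2N$ elements $e^{y},\omega,e^{\sqrt{-1}\omega}$. Hence the $Y_j=e^{-y_j}$ are algebraically independent over $\mathbb F$.

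Let $\lambda\in\mathbb Z^g$ be the value of $y$ when all biases are $1$ and all other weights are $0$. Then $\alpha_\nu\cdot\lambda=1$. Substituting $T^{\lambda_j}Y_j$ for $Y_j$ in an $\mathbb F$-linear relation $\phi_0+\sum\phi_\nu\xi_\nu=0$ gives

$$\phi_0+\sum_\nu\frac{\phi_\nu}{1+TY^{\alpha_\nu}}=0.$$

The coefficient of $T$ yields $\sum\phi_\nu Y^{\alpha_\nu}=0$. The monomials are distinct, so the relation is trivial. □

For a countable label set, almost every choice of weights thus works for all pairs at once.

**Definition 2 (Saturation Number).** *Let $\mathrm{sep}(\mathcal D,\mathcal D')$ be the least $k$ with $s\not\equiv_ks'$, or $\infty$ if there is none. The saturation number $K_{in,out}(n)$ is the largest finite value of $\mathrm{sep}(\mathcal D,\mathcal D')$ when $\mathcal D$ has at most $n$ vertices.*

By Lemma 1, sep is the least number of units that separates the supersources. Our upper bounds allow $\mathcal D'$ to have any size. In our lower bounds on sep, the two graphs have the same vertex set and all labels are equal.

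A class of $\equiv_{t-1}$ *splits at time $t$* if it is not a class of $\equiv_t$. Classes may be taken in one DPAG or in a disjoint union.

**Lemma 2.** *If $Q$ splits at time $t\ge3$, then some vertex of $Q$ has a child in a class splitting at time $t$, or a parent in a class splitting at time $t-1$.*

*Proof.* Take $u,v\in Q$ with $u\not\equiv_tv$. By (2), either some $uc_j,vc_j$ are related by $\equiv_{t-1}$ but not by $\equiv_t$, or some $up_j,vp_j$ are related by $\equiv_{t-2}$ but not by $\equiv_{t-1}$. Since $t-2\ge1$, neither member of this pair is $nil$. □

**Lemma 3.** *Suppose all vertices of $\mathcal D,\mathcal D'$ have the same label. Let $\theta$ assign positive integers to some pairs $u\in\mathcal D$, $v\in\mathcal D'$. Suppose that, for each such pair and each letter $\sigma$ with $\|\sigma\|<\theta(u,v)$, either $u\sigma=v\sigma=nil$, or $\theta(u\sigma,v\sigma)$ is defined and at least $\theta(u,v)-\|\sigma\|$. Then $u\equiv_{\theta(u,v)}v$.*

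*Proof.* If $\|w\|<\theta(u,v)$, the hypothesis applies to the letters of $w$ in succession. So $uw$ and $vw$ are both vertices or both $nil$. □

For $n>h\ge1$, put

$$F(n,h)=n+3-h-\Big\lceil\frac nh\Big\rceil=2+\Big\lfloor\frac{(n-h)(h-1)}h\Big\rfloor .$$

**Lemma 4.** *Let $\mathcal D$ have $n$ vertices and height $h\ge1$. Suppose that $k\ge3$, that $s\equiv_{k-1}s'$, and that a class of $\mathcal D\sqcup\mathcal D'$ splits at time $k$. Then a class of $\mathcal D$ splits at each time $2,\dots,k-1$, and $k\le F(n,h)$.*

*Proof.* Every vertex of $\mathcal D'$ is $s'w$ with $\|w\|=0$, and $s'w\equiv_{k-1}sw$. Hence every class up to time $k-1$ meets $\mathcal D$. In particular, $\equiv_{k-1}$ has at most $n$ classes, while $\equiv_1$ has at least $h+1$.

Apply Lemma 2 to a lowest class splitting at a time $t\ge3$. It gives a strictly higher class splitting at time $t-1$. So splits occur at all $R=k-2$ times $2,\dots,k-1$, and the greatest height $\mu_t$ of a class splitting at such a time is positive. Also $\mu_t\le h-1$, since only $s,s'$ have height $h$. In particular, $h\ge2$.

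If only one class splits at time $t\ge3$, then $\mu_t<\mu_{t-1}$. The sequence $(\mu_t)$ has at least $R/(h-1)$ maximal strictly decreasing runs, and each run after the first begins with at least two splits. Thus

$$n\ge(h+1)+R+\frac R{h-1}-1,$$

which gives $R\le(n-h)(h-1)/h$. □

**Theorem 1.** *If $\mathcal D$ has $n$ vertices and height $h\ge1$, then $\mathrm{sep}(\mathcal D,\mathcal D')$ is infinite or at most $F(n,h)$. When $in,out\ge n$, this value is attained for every $n>h\ge1$. Consequently, for $n\ge2$,*

$$K_{in,out}(n)\le n+3-\lceil2\sqrt n\rceil,$$

*with equality when $in,out\ge n$.*

*Proof.* The upper bound follows from Lemma 4 and $F\ge2$.

Put $R=F(n,h)-2$. If $R=0$, take any DPAG of the given size and height, and form $\mathcal D'$ by moving a parent of one vertex to an empty position. Then sep equals $2$.

Let $R\ge1$. Take vertices $z_0,\dots,z_h=s$, with $z_i$ at level $i$. Add vertices $v_1,\dots,v_N$ whose levels run cyclically through $h-1,h-2,\dots,0$, stopping at the $R$-th vertex of positive level. Then

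$$N=R+\lceil R/(h-1)\rceil-1\le n-h-1.$$

Pad level $0$ to reach $n$ vertices, and draw an edge from each vertex to every vertex of lower level. Write $\bar v_j$ for the vertex $z_i$ at the level of $v_j$.

Number the vertices from $1$ to $n$. By default, every vertex puts its neighbour number $i$ in position $i$. To obtain $\mathcal D$, let $v_1$ put its only parent $s$ in another position, and let each $v_{j+1}$ exchange the positions of $v_j$ and $\bar v_j$. To obtain $\mathcal D'$, let $z_0$ also exchange the positions of $v_N$ and $\bar v_N$.

From $(s,s')$ there is a word leading to $(z_0,z_0)$, and then through the pairs $\{v_N,\bar v_N\},\dots,\{v_1,\bar v_1\}$. The last two vertices have different empty positions. So sep is finite.

Set $T(v_1)=2$. Set $T(v_{j+1})=T(v_j)+1$ if $v_j$ is a parent of $v_{j+1}$, and $T(v_{j+1})=T(v_j)$ otherwise. Then $T(v_N)=R+1$. Give all other vertices $T=R+2$. For $1\le k\le R+1$, define the equivalence $u\approx_kv$ to mean that $u=v$, or that $u,v$ have the same level and $T(u),T(v)>k$.

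Suppose $T(u)>k>\|\sigma\|$. In either graph, $u\sigma$ equals its default value or is related to it by $\approx_{k-\|\sigma\|}$. Indeed, the change at $v_1$ is excluded by these inequalities, and an exchanged pair $v_j,\bar v_j$ satisfies $T(v_j)=T(u)-\|\sigma\|$.

Default values depend only on the level, and a vertex with $T(u)\le k$ has the same positions in both graphs. Thus Lemma 3 applies with $\theta(u,v)=\max\{k:u\approx_kv\}$. It gives $s\equiv_{R+1}s'$, so $\mathrm{sep}=R+2$.

Finally, $h+\lceil n/h\rceil\ge\lceil2\sqrt n\rceil$, with equality at $h=\lfloor\lceil2\sqrt n\rceil/2\rfloor$. The resulting bound is nondecreasing in $n$, and a one-vertex graph has sep equal to $1$ or $\infty$. □

The argument also covers transductions with an output at every vertex.

**Proposition 1.** *Let $\mathcal D$ have $n$ vertices and height $h\ge1$, and let $v$ be at distance $d$ from $s$. If some CRCC separates $v$ from a vertex $v'$ of $\mathcal D'$, then $F(n,h)+d\le n+1$ units do so. The bound $n+1$ is attained.*

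*Proof.* Write $F=F(n,h)$ and suppose $v\equiv_{F+d}v'$. Choose $w$ with $vw=s$ and $\|w\|=d$. Then $s\equiv_Fv'w$. Since $F\ge2$, the vertex $v'w$ has no parents and equals $s'$. By Lemma 4, nothing splits at time $F+1$. By Lemma 2, nothing splits later. So $v,v'$ are never separated.

The inequality follows from $d\le h<n$. The last vertices of equally labelled paths with $n$ and $n+1$ vertices, with all edges in position $1$, require $n+1$ units. □

## 5 Context Saturation for Bounded Degrees

We first give a construction with degrees two. Its wiring is that of a butterfly network. The use of vertex pairs to carry signals is familiar from lower bounds for colour refinement [2].

**Lemma 5.** *Let $d,L,B\ge1$ be integers and $m=2^d$. There are DPAGs with $in=out=2$, at most $Bm(L+28d)$ vertices, height at most $\log_2(Bm)+3d+L+3$, and*

$$B(m-1)L<\mathrm{sep}(\mathcal D,\mathcal D')<\infty.$$

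*Proof.* Below, $\alpha,\beta$ are binary strings, $\varepsilon$ is the empty string, and $i,e,r,r'$ are bits.

*The switch.* The graph $H$ has vertices

- $g(\alpha)$ for $1\le|\alpha|\le d$;
- $a(\alpha,\beta,r)$ for $|\alpha\beta|<d$;
- $b(\alpha i,e\beta,r)$ and $b'(\alpha i,e\beta,r)$ for $|\alpha e\beta|<d$.

There are at most $12dm$ vertices. The edges are

$$a(\alpha,e\beta,r)\to b(\alpha i,e\beta,r)\to b'(\alpha i,e\beta,r')\to a(\alpha i,\beta,r'),$$

$$a(\alpha,\varepsilon,r)\to g(\alpha r),\qquad g(\alpha)\to g(\alpha i).$$

A sole child or parent takes position $1$. Two children, or two parents, that differ in one bit are ordered by that bit. A vertex $g$ lists its $a$-parent first. There is one exception: when $i=e$, an edge $b\to b'$ takes position $1$ at both ends if $r=r'$, and position $2$ otherwise.

Call two distinct vertices *matched* if they have the same type, first arguments of equal length, and equal second arguments, if any. If their first arguments differ, their *key* is the longest common prefix of these arguments. Otherwise they differ only in $r$, and their key is

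$$\alpha\beta\ \text{ for }a(\alpha,\beta,\cdot),\qquad\alpha e\beta\ \text{ for }b(\alpha i,e\beta,\cdot),\qquad\alpha i\beta\ \text{ for }b'(\alpha i,e\beta,\cdot).$$

Within $H$, a letter sends a matched pair to two copies of $nil$, to two equal vertices, or to a matched pair whose key has the old key as a prefix. There are two cases.

- Suppose the first arguments differ. A move retains them, appends a bit, or deletes their last bits. If they still differ, the key is unchanged. Otherwise they were $\alpha0,\alpha1$, and the new vertices are equal or have a key $\alpha\beta$.
- Suppose the first arguments agree. A move between $b$ and $b'$ with $i\ne e$ makes the vertices equal. Every other move along edges preserves the key.

For $|\alpha|<d$, call $a(\varepsilon,\alpha,0),a(\varepsilon,\alpha,1)$ the *entries* of key $\alpha$. Choosing $i=e$ at every stage gives a word leading from them to the sinks $g(\alpha00\cdots0),g(\alpha10\cdots0)$. It also gives a word leading back.

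*The graphs.* A module consists of two copies $H^+,H^-$ of $H$ and, for each $|\alpha|=d$, the edges

$$g^+(\alpha)\to z_1(\alpha)\to\dots\to z_L(\alpha)\leftarrow g^-(\alpha),$$

with $g^-(\alpha)$ as second parent. Take $B$ modules. Number their $J=B(m-1)$ keys module by module, in order of increasing length within each module.

Add vertices $y_j(r)$ for $0\le j\le J$. The first child of $y_j(r)$ is entry $r$ of key $j$ in $H^-$. Its second child is entry $r$ of key $j+1$ in $H^+$. A position is left empty if the key does not exist.

Let $y_j(0),y_j(1)$ be the first and second children of a vertex $s_j$. Both list $s_j$ as first parent, except that $y_0(1)$ lists it as second parent. Make the $s_j$ the leaves of a balanced binary tree rooted at $s$. This is $\mathcal D$. To obtain $\mathcal D'$, exchange the children of $s_J$. There are $4J+3\le4Bm$ vertices outside the modules, and the size and height bounds follow.

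*Separation.* A word leads from $(s,s')$ to $\{y_J(0),y_J(1)\}$. From the pair $y_j$ we can pass through $H^-$, up two paths, and back through $H^+$ to the pair $y_{j-1}$. The two vertices $y_0$ have different empty positions, so sep is finite.

Define $\theta$ on the following pairs, in either order.

| Pair | $\theta-1$ |
|---|---|
| two copies of one vertex | $JL$ |
| $y_j(0),y_j(1)$ | $jL$ |
| matched in $H^+$, key $j$ | $(j-1)L$ |
| $z_i(\alpha)\ne z_i(\alpha')$ in one module, with key $j$ as longest common prefix | $(j-1)L+i$ |
| matched in $H^-$, key $j$ | $jL$ |

Moves within a switch do not decrease $\theta$, by the property of keys. The only decreasing moves are parent moves along the paths towards $H^+$, and these decrease it by one. The only pair with different empty positions is the pair $y_0$, where $\theta=1$ and the difference concerns parents. Lemma 3 gives $s\equiv_{JL+1}s'$. □

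We now prepare the matching upper bound. Put $\Delta=\max(in,out)$. Implied constants may depend on $\Delta$. Let $\mathcal D$ have $n$ vertices, let $3\le K=\mathrm{sep}(\mathcal D,\mathcal D')<\infty$, and put $W=n-K+1$.

For $1\le t<K$, let $\Pi_t$ be the partition of $\mathcal D$ by $\equiv_t$. Let $\Pi_K$ be the partition into singletons. From now on, classes and splits refer to these partitions. Put $e_1=|\Pi_1|$ and $e_t=|\Pi_t|-|\Pi_{t-1}|$. By Lemma 4, $e_t\ge1$ for $t<K$, and

$$W=\sum_{t<K}(e_t-1)+e_K\ge1.$$

As in the study of long refinement sequences [7], we exploit times with a single split. Call $t$ *simple* if $3\le t<K$ and $e_t=1$, and then write $Q_t$ for the class that splits. Call $t$ *clean* if $t-1,t,t+1$ are simple. The sum of $e_t$ over all other times is $O(W)$.

A class is *regular* if it is created at a clean time and either is a singleton or splits at a clean time. There are $O(W)$ irregular classes. A class is *perfect* if it and all its subclasses are regular.

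We will use two facts, which follow from Lemma 2 and (2) respectively.

**(A)** If $t-1,t$ are simple, then $Q_{t-1}$ contains a parent of a vertex of $Q_t$.

**(B)** Let $U\in\Pi_{t-1}$ and $U'\in\Pi_t$, with at least one of them in both partitions. Then the edges from $U$ to $U'$ are biregular: degrees are constant on each side.

We also use Mahler's theorem [10]: *the equation $a+b=c$ has finitely many solutions in coprime positive integers whose prime factors lie in a fixed finite set.*

For $\rho\ge1$, the maximal classes of size at most $\rho$ partition $\mathcal D$. Call them *$\rho$-cells*.

**Lemma 6.** *There is $\gamma=\gamma(\Delta)\in(0,1/2]$ such that both parts of every nonsingleton regular class $Q$ have size at least $\gamma|Q|$. Uniformly in $\rho$, all but $O(W)$ of the $\rho$-cells are perfect and have size at least $\gamma\rho$.*

*Proof.* Let a class be created at a simple time $t$. Follow a directed path to it from $s$, and consider the classes of $\Pi_t$ along the path. The first is $\{s\}$. All but the last also belong to $\Pi_{t-1}$, since they are higher than $Q_t$. By (B), each ratio of consecutive sizes is a ratio of integers in $[1,\Delta]$. So the size of the created class has no prime factor above $\Delta$.

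This applies to a regular class and to both its parts. Divide their sizes by the greatest common divisor. Mahler's theorem leaves finitely many possible proportions, which gives $\gamma$.

Cells are disjoint, and an imperfect cell contains an irregular class. A perfect cell of size below $\gamma\rho$ is one of two parts of a class of size above $\rho$, which must be irregular. Both kinds of cell therefore number $O(W)$. □

Let $V_t$ be the space of real functions constant on the classes of $\Pi_t$, with $V_0=0$ and $V_{K+1}=V_K$. Put $E_t=V_t\cap V_{t-1}^\perp$, and $E_0=0$. For simple $t$, the space $E_t$ is spanned by a unit vector $f_t$ supported on $Q_t$.

Let $(Af)(v)$ be the sum of $f$ over the children of $v$. By (2), $AV_t\subseteq V_t$ and $A^\top V_t\subseteq V_{t+1}$. Taking orthogonal complements gives

$$AE_t\subseteq E_{t-1}\oplus E_t,\qquad A^\top E_t\subseteq E_t\oplus E_{t+1}.\tag{3}$$

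No class contains an edge, so for clean $t$,

$$Af_t\in\mathbb Rf_{t-1},\qquad A^\top f_t\in\mathbb Rf_{t+1}.\tag{4}$$

Put $C=2\Delta^3/\gamma$ and call the $C$-cells *blocks*. A block is *good* if all children of its vertices lie in one block and all their parents lie in one block. Vertices outside good blocks are *bad*.

**Lemma 7.** *There are $O(W)$ bad vertices.*

*Proof.* Let $Q=Q_t$ be perfect with $|Q|>\Delta^3$, and put $Q^\pm=Q_{t\pm1}$. We claim that the children of $Q$ lie in $Q^+$, that its parents lie in $Q^-$, and that

$$|Q|\le|Q^\pm|\le\Delta|Q|.\tag{5}$$

Subclasses of $Q$ split at $|Q|-1$ times $u\ge t$, all clean. The vectors $f_u$ and the normalized indicator of $Q$ form an orthonormal basis of the functions supported on $Q$. By (4), each $A^\top f_u$ is supported in a single class of $\Pi_{t-1}$.

Suppose the children of $Q$ meet two classes $R,R'$ of $\Pi_{t-1}$. Then each vertex of $Q$ has a child in both. For any children $y\in R$, $y'\in R'$ of vertices of $Q$, the number of their common parents in $Q$ is

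$$\sum_f(A^\top f)(y)\,(A^\top f)(y'),$$

summed over the basis. Every $f_u$ contributes zero, and the indicator contributes a positive amount. Fixing $y$, we find at most $\Delta^2$ possible $y'$. Hence $|Q|\le\Delta^3$, a contradiction.

So the children lie in one class of $\Pi_{t-1}$. By (A), $Q^+$ contains one of them. Being lower than $Q$, it belongs to $\Pi_{t-1}$, and so it is that class. The same argument with $A$ and $\Pi_{t-2}$ shows that the parents lie in $Q^-$.

For each splitting time $u$ inside $Q$, the class $Q_{u+1}$ meets $Q^+$ by (A), and is therefore contained in it. Likewise $Q_{u-1}\subseteq Q^-$. Each of $Q^\pm$ thus contains at least $|Q|-1$ splitting classes, which gives the lower bound in (5). The upper bound follows from (B). This proves the claim.

Now let $Q$ be a perfect block of size at least $\gamma C$. If $Q^+$ and $Q^-$ are perfect too, applying (5) to them gives $|Q^\pm|=|Q|\le C$. Then $Q$ is good. Otherwise one of $Q^\pm$ is an imperfect class of size at most $\Delta C$. There are $O(W)$ such classes, since an irregular class lies in at most $\Delta C$ of them. The maps $Q\mapsto Q^\pm$ are injective, and Lemma 6 accounts for the remaining blocks. □

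**Theorem 2.** *For all fixed $in,out\ge2$,*

$$K_{in,out}(n)=n-\Theta\big(\sqrt{n\log n}\big).$$

*Proof.* For the lower bound, use Lemma 5 with $B=1$, with $m=2^d$ within a factor two of $\sqrt{n/\log n}$, and with $L=\lfloor n/m\rfloor-28d$. Then $(m-1)L=n-O(\sqrt{n\log n})$.

For the upper bound, we prove $W=\Omega(\sqrt{n\log n})$. We may assume that $n$ is large and $W\le n^{2/3}$. Apply Lemma 6 with $\rho=cn/W$, where the constant $c$ is small enough that the exceptional cells do not cover $\mathcal D$. We obtain a perfect class $X$ of size

$$m=\Omega(n/W)=\Omega(n^{1/3}).$$

Let its subclasses split at times $t_0<\dots<t_{m-2}$. Name its two parts $X_1,X_2$ so that $X_1=Q_{t_1}$. We will find a random walk that meets few bad vertices but has large entropy.

*Step 1: a route with few bad vertices.* Start from $Q_{t_{m-2}}$ and apply Lemma 2 repeatedly until time $t_0$. Each step lowers the time by one, or keeps the time and lowers the height. The resulting classes are therefore distinct, and they include every $Q_{t_i}$.

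Reverse this sequence, cut it at the $Q_{t_i}$, and replace each class by the class of $\Pi_{t_0-1}$ containing it. Each piece has the form

$$X,Y_1,\dots,Y_{q-1},X,\qquad q\ge2,\quad Y_j\ne X,$$

with an edge between consecutive classes. Only one class splits at each $t_i$, so the first and last steps of a piece go from parent to child.

Let $\beta(Y)$ be the fraction of bad vertices in $Y$. A class $Y\ne X$ occurs at most $|Y|-1$ times in all the pieces together. By Lemma 7, the sum of $\beta(Y_j)$ over all pieces is $O(W)$. Exactly $|X_2|-1\ge\gamma m-1$ pieces end with a split inside $X_2$. Choose one of them with

$$\sum_{j=1}^{q-1}\beta(Y_j)=O(W/m),\tag{6}$$

and put $Y_0=X$, $Y_q=X_2$. By (B) at time $t_0$, consecutive $Y_j$ are joined by nonempty biregular graphs.

Choose $v_0$ uniformly in $X$. Move to a uniformly chosen neighbour in each of $Y_1,\dots,Y_q,Y_{q-1},\dots,Y_0$ in turn, obtaining $v_1,\dots,v_{2q}$. Each $v_j$ is uniform in its class.

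*Step 2: an upper bound on the entropy.* Since each class has a single height, the direction of each step is prescribed. If $v_j$ lies in a good block, that block determines the block of $v_{j+1}$. Otherwise there are at most $\Delta C$ possibilities. The chain rule for Shannon entropy and (6) give

$$H(v_{2q}\mid v_0)\le\log C+\log(\Delta C)\sum_{j<2q}\Pr(v_j\text{ is bad})=O(1+W/m).\tag{7}$$

*Step 3: a lower bound on the entropy.* Let $P_j$ be multiplication by the indicator of $Y_j$, and put

$$M=P_q(A+A^\top)P_{q-1}\cdots P_1(A+A^\top)P_0.$$

In the first and last steps, $A+A^\top$ can be replaced by $A^\top$. By biregularity, the transition matrix $N$ from $v_0$ to $v_{2q}$ is a positive multiple of $M^\top M$, restricted to $X$.

Set $t_{m-1}=K+1$ and $f_{K+1}=0$, and let

$$G_i=\bigoplus_{t_i<t<t_{i+1}}E_t\qquad(0\le i\le m-2).$$

By (A), $t_i+1<t_{i+1}$, so (4) gives $A^\top f_{t_i}\in G_i$. For $0<j<q$, the operator $P_j$ preserves every $E_t$ with $t\ge t_0$, and annihilates $E_{t_i}$ and $E_{t_{i+1}}$. By (3), the image of $f_{t_i}$ therefore stays in $G_i$ until the last step.

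In that step, $A^\top$ maps it into $G_i\oplus E_{t_{i+1}}$. Functions in $G_i$ vanish on $X$, since no subclass of $X$ splits at the times involved. Consequently,

$$Mf_{t_i}\in\mathbb R\,P_qf_{t_{i+1}}.$$

Each $P_qf_{t_{i+1}}$ is either $0$ or $f_{t_{i+1}}$, so the vectors $Mf_{t_i}$ are mutually orthogonal. Moreover $Mf_{t_0}=0$, because $f_{t_1}$ is supported on $X_1$. As $N$ is symmetric and stochastic, there are scalars $\eta_i$ with

$$N(x,x')=\frac1m+\sum_{i=1}^{m-2}\eta_i\,f_{t_i}(x)f_{t_i}(x').$$

Each vector in this sum is supported on $X_1$ or on $X_2$. Hence $N(x,x')=1/m$ whenever $x,x'$ lie in different parts. Every row has at least $\gamma m$ such entries, so

$$H(v_{2q}\mid v_0)\ge\gamma\log m.\tag{8}$$

Combining (7) and (8),

$$W=\Omega(m\log m)=\Omega\Big(\frac nW\log n\Big).$$

Thus $K\le n-c'\sqrt{n\log n}$ for some $c'>0$ and all large $n$. This bound is eventually increasing, so it also covers graphs with fewer than $n$ vertices. □

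Finally, the context can keep growing long after the windows have reached every vertex.

**Proposition 2.** *There are pairs of DPAGs with $in=out=2$ and at most $n$ vertices in which every context window involves all vertices after $(1+o(1))\log_2n$ units, while sep is finite and equal to $(1-o(1))n$.*

*Proof.* In Lemma 5 take $L=\lceil\sqrt{\log_2n}\rceil$, $d=\lceil\log_2L\rceil$ and $B=\lfloor n/(m(L+28d))\rfloor$. Then $B(m-1)L=(1-o(1))n$, and the height is at most $(1+o(1))\log_2n$. Theorem 1 bounds sep from above, and Proposition 2 of [11] gives the assertion about windows. □

## 6 Conclusion

The window formula of [11] describes the dependencies of a CRCC unit. We have determined how many units are needed, in the worst case, to exhaust the information those dependencies can provide. The answer is exactly $n+3-\lceil2\sqrt n\rceil$ for unrestricted degrees and $n-\Theta(\sqrt{n\log n})$ for fixed degree bounds of at least two.

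By Lemma 1, on graphs with at most $n$ vertices and labels from a countable set, every supersource transduction computed by any CRCC is a function of the last state of almost every logistic network with $K_{in,out}(n)$ units. This statement concerns exact arithmetic and gives no bound on numerical precision. The constant in the second term of Theorem 2 remains undetermined.
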